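\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NL}{\mathcal{L}}
\newcommand{\rate}{\mathfrak{r}}

\title{A Short Proof of the Optimal Penalty Theorem\\ for Distributed Proximal Point State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Proximal Point scheme of Fabris, Michieletto and Cenedese estimates the scalar states of a network of agents from relative measurements. Their main result states that, on a connected undirected graph, exactly one nonnegative penalty parameter gives the best convergence rate, and it locates this value through the normalized Laplacian spectrum and the extreme degrees. A short self-contained proof is given here. One change of variables, the same for every penalty, removes the unit eigenvalue of the state matrix and makes that matrix symmetric. The theorem then follows by comparing two sums term by term, with no need for Gershgorin discs, matrix derivatives or the Courant--Fischer principle. The same reduction gives convergence for every positive penalty and the known bounds on the optimal rate.
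\end{abstract}

\section{Introduction}

In many multi-agent systems, a device can measure only the difference between its own state and that of a neighbor. Clock synchronization and sensor localization are typical instances. The states are then reconstructed by least squares, preferably through an iteration that uses local data alone, and the speed of this iteration depends on the network topology.

Along this line, \citet{F19} study a distributed linear scheme through the spectrum of its state matrix. \citet{F20} introduce a Proximal Point (PP) scheme with a penalty $\rho\ge0$, which acts as a self-loop of weight $\rho/2$ at each node. Their main result (Prop.~3 there) decides when a positive penalty is useful and brackets its optimal value. The proof involves the derivative of the state matrix, Gershgorin's theorem, a real-spectrum criterion and an order relation between nonsymmetric matrices. \citet{F22} allow node-dependent parameters, using the same order relation together with Perron--Frobenius theory. Self-loops have also been studied in graph learning. \citet[Thm.~1]{W19} show that they lower the largest normalized Laplacian eigenvalue, and \citet{NM19} deduce from the Courant--Fischer principle that they lower all the nonzero ones. That argument can be sharpened to give degree bounds, which are a case of the theorem of \citet{O59} on congruent matrices, and so offers a second route to the result.

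The contribution of this note is a more elementary proof. The Courant--Fischer principle enters the second route because the rate involves the \emph{second} eigenvalue of a matrix whose trivial eigenvector, after the usual symmetrization, moves with $\rho$. Here the Laplacian itself is factored instead, and the trivial eigenvector disappears for all $\rho$ at once. The two eigenvalues that matter become the minimum and the maximum of an explicit sum over a fixed sphere. A single inequality for this sum supplies their monotonicity, their continuity and the degree bounds.

The statements reproved here are due to \citet{F20}, and so is the final step of balancing the two ends of the spectrum. The change of variables is also a familiar device: it corresponds to the energy norm of iterative linear solvers \citep{H16} and to the edge coordinates used in consensus theory \citep{ZM11}. What is offered is the resulting proof, which takes from linear algebra only the spectral theorem and the description of the extreme eigenvalues of a symmetric matrix as extrema of its quadratic form.

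Sec.~\ref{sec:problem} sets up the estimation problem, and Sec.~\ref{sec:scheme} recalls the PP scheme. All proofs are in Sec.~\ref{sec:analysis}. Two topologies are solved exactly in Sec.~\ref{sec:examples}, and Sec.~\ref{sec:end} closes the note.

\section{System State Estimation Problem}\label{sec:problem}

\subsection{Graph-Based Network Model}

Throughout, $\mathcal G$ is a simple, undirected, connected graph on $n\ge2$ nodes. Node $i$ has neighborhood $\mathcal N_i$ and degree $d_i$, and $d_m$, $d_M$ are the smallest and largest degrees. The adjacency matrix is $\m A$, the degree matrix is $\m D$, and the Laplacian is $\m L=\m D-\m A$. Since $\m x^\top\m L\m x$ is the sum of $(x_i-x_j)^2$ over the edges, $\m L$ is positive semidefinite and its kernel is spanned by the all-ones vector $\one$.

The normalized Laplacian $\NL=\m D^{-1/2}\m L\m D^{-1/2}$ is similar to $\m I-\m D^{-1}\m A$, and $\m D^{-1}\m A$ is row-stochastic. Its eigenvalues therefore satisfy $0=\lambda_0^\NL<\lambda_1^\NL\le\dots\le\lambda_{n-1}^\NL\le2$. Set
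\[
\varsigma_\NL=\tfrac12\big(\lambda_1^\NL+\lambda_{n-1}^\NL\big).
\]

\subsection{Problem Statement}

Agent $i$ has an unknown state $x_i\in\mathbb R$ and holds a noisy reading $\tilde x_{ij}$ of $x_j-x_i$ for each $j\in\mathcal N_i$.

\begin{problem}\label{pr}
Minimize $h(\m x)=\frac12\sum_{i}\sum_{j\in\mathcal N_i}(x_i-x_j+\tilde x_{ij})^2$ over $\m x\in\mathbb R^n$.
\end{problem}

\section{Distributed PP-Based Solution}\label{sec:scheme}

\subsection{Preliminary Observations}

Let $\tilde{\m x}$ have entries $\sum_{j\in\mathcal N_i}(\tilde x_{ji}-\tilde x_{ij})$, so that $h(\m x)=\m x^\top\m L\m x-\tilde{\m x}^\top\m x+h(\m 0)$. These entries add up to zero, hence $\tilde{\m x}$ lies in the range of $\m L$. The centralized solution $\m x^\star=\frac12\m L^\dagger\tilde{\m x}$ thus satisfies $2\m L\m x^\star=\tilde{\m x}$, and the solutions of Problem~\ref{pr} are the vectors $\m x^\star+c\one$, $c\in\mathbb R$.

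\subsection{The Iterative Scheme}

Fix $\rho\ge0$. At step $k$, each agent $i$ minimizes $h+\frac\rho2(x_i-x_i(k))^2$ over its own coordinate, with the other coordinates held at their current values. With $\m D_\rho=\m D+\frac\rho2\m I$, this is the scheme of \citet{F20}:
\[
\Sigma_\rho:\quad \m x(k+1)=\m F_\rho\m x(k)+\tfrac12\m D_\rho^{-1}\tilde{\m x},
\qquad
\m F_\rho=\m D_\rho^{-1}\big(\m A+\tfrac\rho2\m I\big)=\m I-\m D_\rho^{-1}\m L .
\]
Equivalently,
\begin{equation}\label{eq:step}
\m x(k+1)=\m x(k)-\m D_\rho^{-1}\m L\big(\m x(k)-\m x^\star\big).
\end{equation}
Note that $\m F_\rho\one=\one$. The \emph{convergence rate} $\rate_\rho$ is the largest modulus among the other $n-1$ eigenvalues of $\m F_\rho$.

\section{Convergence Analysis}\label{sec:analysis}

The spectrum of $\m F_\rho$ is first described by two lemmas. These are then applied to convergence, to the optimal penalty and to the optimal rate.

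\subsection{Spectral Properties of $\m F_\rho$}

By the spectral theorem, $\m L=\m R\m R^\top$ for some $\m R\in\mathbb R^{n\times(n-1)}$ of rank $n-1$. The matrix
\[
\m M_\rho=\m R^\top\m D_\rho^{-1}\m R
\]
is symmetric and positive definite. Denote its eigenvalues by $0<\mu_1(\rho)\le\dots\le\mu_{n-1}(\rho)$.

\begin{lemma}\label{lem:red}
For $\rho\ge0$, the eigenvalues of $\m F_\rho$ are $1$ and $1-\mu_1(\rho),\dots,1-\mu_{n-1}(\rho)$. In particular, $\mu_i(0)=\lambda_i^\NL$ and
\begin{equation}\label{eq:rate}
\rate_\rho=\|\m I-\m M_\rho\|_2=\max\{1-\mu_1(\rho),\ \mu_{n-1}(\rho)-1\}.
\end{equation}
\end{lemma}

\begin{proof}
Multiplying $\m F_\rho=\m I-\m D_\rho^{-1}\m R\m R^\top$ by $\m R^\top$ gives
\begin{equation}\label{eq:key}
\m R^\top\m F_\rho=(\m I-\m M_\rho)\m R^\top .
\end{equation}
The map $\m R^\top$ is onto $\mathbb R^{n-1}$ and has kernel $\operatorname{span}(\one)$. So $\m F_\rho$ fixes $\one$ and acts as $\m I-\m M_\rho$ on the quotient $\mathbb R^n/\operatorname{span}(\one)$.
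\end{proof}

\begin{lemma}\label{lem:cmp}
For $0\le\sigma<\rho$ and $i\in\{1,n-1\}$,
\begin{equation}\label{eq:cmp}
\frac{2d_m+\sigma}{2d_m+\rho}\,\mu_i(\sigma)\ \le\ \mu_i(\rho)\ \le\ \frac{2d_M+\sigma}{2d_M+\rho}\,\mu_i(\sigma).
\end{equation}
Hence $\mu_1$ and $\mu_{n-1}$ are continuous and strictly decreasing.
\end{lemma}

\begin{proof}
The numbers $\mu_1(\rho)$ and $\mu_{n-1}(\rho)$ are the minimum and the maximum, over unit vectors $\m z$, of
\[
\m z^\top\m M_\rho\m z=\sum_{j=1}^n\frac{2\,[\m R\m z]_j^2}{2d_j+\rho}.
\]
Passing from $\sigma$ to $\rho$ multiplies the $j$-th term by $(2d_j+\sigma)/(2d_j+\rho)$. This ratio increases with $d_j$, so it lies between the two factors in \eqref{eq:cmp}. Summing and taking the minimum or the maximum proves \eqref{eq:cmp}. Both factors are smaller than $1$ and tend to $1$ as $\rho-\sigma\to0$, which gives the last claim.
\end{proof}

\begin{remark}
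The other indices are not needed below, but \eqref{eq:cmp} holds for them too. Apply Weyl's monotonicity theorem to the same comparison of quadratic forms: if $\m P$, $\m Q$ are symmetric and $\m P-\m Q$ is positive semidefinite, each ordered eigenvalue of $\m P$ is at least the corresponding one of $\m Q$. This recovers Lem.~1 and, for $\sigma=0$, Prop.~1 of \citet{F20}. Symmetry matters in this step. In that work, matrices are compared by asking only that their difference have nonnegative eigenvalues, and this alone does not order the spectra, as
$\m P=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and
$\m Q=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$ show.
\end{remark}

\subsection{Convergence Properties of Scheme $\Sigma_\rho$}

\begin{proposition}\label{prop:conv}
If $\rho>0$, then $\rate_\rho<1$ and, from any initial condition, $\m x(k)$ converges to $\m x^\star+c\one$ for some $c\in\mathbb R$.
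\end{proposition}

\begin{proof}
By Lem.~\ref{lem:cmp}, $0<\mu_1(\rho)\le\mu_{n-1}(\rho)<\lambda^\NL_{n-1}\le2$, so $\rate_\rho<1$. By \eqref{eq:step}, the vector $\m y(k)=\m R^\top(\m x(k)-\m x^\star)$ obeys $\m y(k+1)=(\m I-\m M_\rho)\m y(k)$, whence $\|\m y(k)\|_2\le\rate_\rho^k\|\m y(0)\|_2$. The increments $\m x(k+1)-\m x(k)=-\m D_\rho^{-1}\m R\m y(k)$ are therefore summable, and the limit $\hat{\m x}$ satisfies $\m R^\top(\hat{\m x}-\m x^\star)=\m 0$.
\end{proof}

The main result, Prop.~3 of \citet{F20}, is next.

\begin{theorem}\label{thm}
The rate $\rate_\rho$ has exactly one minimizer $\rho^\star$ over $\rho\ge0$. If $\varsigma_\NL\le1$, then $\rho^\star=0$. If $\varsigma_\NL>1$, then $\rho^\star$ is the only solution of $\mu_1(\rho)+\mu_{n-1}(\rho)=2$, and
\begin{equation}\label{eq:main}
\underline\rho:=2(\varsigma_\NL-1)d_m\ \le\ \rho^\star\ \le\ 2(\varsigma_\NL-1)d_M=:\overline\rho .
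\end{equation}
In the latter case, both bounds equal $\rho^\star$ if and only if $\mathcal G$ is regular.
\end{theorem}

\begin{proof}
Put $s(\rho)=\frac12(\mu_1(\rho)+\mu_{n-1}(\rho))$. By Lem.~\ref{lem:cmp}, $s$ is continuous and strictly decreasing, with $s(0)=\varsigma_\NL$ and
\begin{equation}\label{eq:s}
\frac{2d_m\,\varsigma_\NL}{2d_m+\rho}\ \le\ s(\rho)\ \le\ \frac{2d_M\,\varsigma_\NL}{2d_M+\rho}.
\end{equation}
Thus $s(\rho)\to0$ as $\rho\to\infty$, and there is a least $\rho^\star\ge0$ with $s(\rho^\star)\le1$. By \eqref{eq:rate}, the rate equals the strictly decreasing function $\mu_{n-1}-1$ where $s\ge1$, and the strictly increasing function $1-\mu_1$ where $s\le1$. So $\rho^\star$ is its only minimizer.

If $\varsigma_\NL\le1$, then $\rho^\star=0$. Otherwise $s(\rho^\star)=1$, and \eqref{eq:s} at $\rho^\star$ rearranges to \eqref{eq:main}. The two ends of \eqref{eq:main} agree exactly when $d_m=d_M$.
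\end{proof}

It remains to bound the optimal rate. The following statement contains Prop.~4 of \citet{F20}, where the upper bound in (ii) has a maximum in place of the minimum.

\begin{proposition}\label{prop:rate}
The optimal rate has the following properties.
\begin{enumerate}
\item[(i)] If $\varsigma_\NL\le1$, then $\rate_{\rho^\star}=1-\lambda_1^\NL\in(0,1)$.
\item[(ii)] If $\varsigma_\NL>1$, set $\alpha=2d_m/(2d_m+\overline\rho)$ and $\beta=2d_M/(2d_M+\underline\rho)$. Then
\[
\max\{0,\ 1-\beta\lambda_1^\NL,\ \alpha\lambda_{n-1}^\NL-1\}\ \le\ \rate_{\rho^\star}\ \le\ \min\{1-\alpha\lambda_1^\NL,\ \beta\lambda_{n-1}^\NL-1\},
\]
and both terms in the minimum are smaller than $1$.
\item[(iii)] $\rate_{\rho^\star}=0$ if and only if $\mathcal G$ is complete, and then $\rho^\star=2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(iii) By \eqref{eq:rate} and \eqref{eq:key}, $\rate_\rho=0$ if and only if $\m R^\top\m F_\rho=\m 0$, that is, every column of $\m F_\rho$ is constant. Every column has a positive entry, since every node has a neighbor. Hence $\rate_\rho=0$ forces all entries to be positive, so $\mathcal G$ is complete and $\rho>0$. Conversely, a complete graph has $\m F_2=\frac1n\one\one^\top$, so $\rate_2=0$.

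(i) Here $\rho^\star=0$ and $\rate_0=1-\lambda_1^\NL<1$ by \eqref{eq:rate}. It was just shown that $\rate_0\neq0$.

(ii) Here $\rate_{\rho^\star}=1-\mu_1(\rho^\star)=\mu_{n-1}(\rho^\star)-1$. By \eqref{eq:cmp} with $\sigma=0$ and by \eqref{eq:main}, $\alpha\lambda_i^\NL\le\mu_i(\rho^\star)\le\beta\lambda_i^\NL$ for $i\in\{1,n-1\}$. Substitution gives the bounds. Finally, $\alpha\lambda_1^\NL>0$ and $\beta\lambda_{n-1}^\NL<2$.
\end{proof}

\section{Worked Examples}\label{sec:examples}

In both examples, the $\mu_i(\rho)$ are found as the nonzero eigenvalues of $\m D_\rho^{-1}\m L$.

\subsection{Case study: the star}

Consider the star with $p\ge2$ leaves. Vectors that vanish at the center and sum to zero give the eigenvalue $2/(2+\rho)$ with multiplicity $p-1$. The trace gives the last one, $2/(2+\rho)+2p/(2p+\rho)$. Thus $\varsigma_\NL=3/2$, and the equation in Thm.~\ref{thm} becomes $\rho^2+p\rho-2p=0$. Hence
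\[
\rho^\star=\tfrac12\big(\sqrt{p^2+8p}-p\big)\in[1,p],\qquad \rate_{\rho^\star}=\frac{\rho^\star}{2+\rho^\star}.
\]
For $p=35$ these are approximately $1.8972$ and $0.4868$, in agreement with the numerical values in Tab.~1 of \citet{F20}.

\subsection{A nonregular graph attaining one bound}

Join a hub to every node of a $6$-cycle. Vectors that vanish at the hub and sum to zero give the eigenvalues $2q/(6+\rho)$ for $q=2,2,4,4,5$. The trace gives the last one, $2/(6+\rho)+12/(12+\rho)$. Thus $\varsigma_\NL=7/6$ and $[\underline\rho,\overline\rho]=[1,2]$. At $\rho=1$ the extreme eigenvalues are $4/7$ and $10/7$, so $\rho^\star=\underline\rho=1$. Equality in just one of the bounds \eqref{eq:main} therefore does not imply regularity.

\section{Conclusions}\label{sec:end}

On a connected undirected graph, the variables $\m R^\top(\m x-\m x^\star)$ turn the PP scheme into a symmetric iteration for every $\rho\ge0$ simultaneously. The existence, uniqueness and location of the optimal penalty then follow from the termwise comparison in Lem.~\ref{lem:cmp}, as do convergence for $\rho>0$ and the bounds on the optimal rate. The identity \eqref{eq:key} holds with any positive diagonal matrix in place of $\m D_\rho$, so it may also be useful for the node-dependent tuning problem of \citet{F22}.

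\end{document}
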